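# Recursive Interval Scoring Matches the Best *p*-Piece Fit after 3*p* − 2 Calls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aberrations in a single DNA copy number profile can be called by taking the interval $I$ that maximizes $|\sum_{i\in I}v_i|/\sqrt{|I|}$ and recursing to its left, to its right and, after subtracting its mean, inside it. No call is ever revised. We ask how well the resulting step function fits the data. Suppose that every maximization is exact and that the highest-scoring available interval is always called first. We prove that the squared error after $3p-2$ calls is at most that of the best step function with $p$ pieces. This holds for every real input vector and every $p$, with no approximation factor. The count is tight: after $3p-3$ calls the error can exceed any multiple of the optimum, even for monotone data. We also analyze the recursion stopped at a score threshold. Under independent Gaussian noise, and for a sufficiently large threshold, it satisfies an oracle inequality with leading constant 1.

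**Key words:** CGH, interval scores, segmentation, greedy algorithms, instance optimality.

## 1. INTRODUCTION

Gains and losses of DNA affect contiguous stretches of a chromosome, and a focal event may lie inside a broader one. A copy number profile is therefore usually summarized by a step function. Lipson *et al.* (2006) score an interval by its sum divided by the square root of its length. They find multiple aberrations by calling the best interval and recursing on both sides of it and within it (their Section 4.3). Their guarantees concern one step of this recursion, as does the exact linear time algorithm of Bernholt *et al.* (2009). These results do not say whether the calls, taken together, describe the profile well. An early call can place its endpoints badly, and later calls must work around them.

The natural benchmark is $\mathrm{Opt}_p$, the least squared error of a step function with at most $p$ pieces. Dynamic programming computes it in $O(n^2p)$ time (Bellman, 1961), and faster schemes approximate it within a factor $1+\epsilon$ (Guha *et al.*, 2006). The greedy merging algorithm of Acharya *et al.* (2015) runs in linear time and reaches error $(1+\epsilon)\mathrm{Opt}_p$ with $O(p/\epsilon)$ pieces. Dyadic partitions (Donoho, 1997) can reach $\mathrm{Opt}_p$ itself, using $O(p\log n)$ pieces.

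The recursion is a form of matching pursuit (Mallat and Zhang, 1993) in which the atoms are interval indicators and the chosen intervals may not cross. Rivero and Vellucci (2022) study the greedy step for such atoms. For orthogonal matching pursuit, $O(k)$ steps come within a constant factor of the best $k$-term error, provided that the dictionary has a restricted isometry property (Zhang, 2011; Cohen *et al.*, 2017). Interval indicators lack this property, since three of them can be linearly dependent.

Related top-down procedures include circular binary segmentation (Olshen *et al.*, 2004) and wild binary segmentation (Fryzlewicz, 2014). The standard consistency results for such procedures assume sufficiently large and well separated jumps. Without these assumptions, Fan and Guan (2018) prove an oracle inequality with leading constant $1+\epsilon$ for local minimizers of a penalized criterion. Bellec and Tsybakov (2015) obtain leading constant 1 by aggregating over all $2^{n-1}$ segmentations.

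We know of no earlier worst-case comparison between recursive interval scoring and $\mathrm{Opt}_p$. In Section 2 we define the recursion, with exact maximization and with the mean subtracted inside each called interval. In Section 3 we show that $3p-2$ calls, made in best-first order, always reach error at most $\mathrm{Opt}_p$. This gives at most $6p-3$ pieces in $O(np)$ time, with neither a factor $1+\epsilon$ in the error nor a factor $\log n$ in the size. Section 4 shows that one call fewer gives no multiplicative guarantee. Section 5 derives the oracle inequality for Gaussian noise.

## 2. RECURSIVE INTERVAL SCORING

In this section we define the recursion and record the properties of optimal intervals that the analysis uses.

### 2.1. Cells, calls and fits

Let $v\in\mathbb R^n$, and let $\mathrm{Opt}_p(v)$ be the minimum of $\|v-y\|^2$ over step functions $y$ with at most $p$ pieces. Write $m(J)$ for the mean of $v$ on an interval $J$. The squared score of $J$ relative to a level $\mu$ is

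$$q_\mu(J)=\frac{\left(\sum_{i\in J}(v_i-\mu)\right)^2}{|J|}=|J|\,(m(J)-\mu)^2,\qquad q_\mu(\emptyset)=0.$$

A *cell* is an interval $K$ together with a *baseline* $\mu$. Its *gain* is the maximum of $q_\mu(I)$ over intervals $I\subseteq K$.

**Algorithm 1.** Recursive Interval Scoring

> **Input:** A vector $v$.
> **Output:** A step function $f$, the *fit*.
>
> Start with the single cell $([1,n],0)$. Repeat the following *call*:
> 1. Choose a cell $(K,\mu)$ of positive gain.
> 2. Find $I\subseteq K$ maximizing $q_\mu(I)$. Let $L$ and $R$ be the parts of $K$ to its left and right.
> 3. Replace the cell by $(L,\mu)$, $(I,m(I))$ and $(R,\mu)$, omitting empty cells.
>
> On each cell, set $f$ equal to its baseline.

Ties are broken arbitrarily. Lipson *et al.* do not spell out the change of baseline inside $I$, but without it $I$ would simply be optimal again. With it, each call lowers $\|v-f\|^2$ by exactly its gain.

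We consider two ways of running the algorithm. A *best-first run* always chooses a cell of largest gain, and stops early only if $f=v$. For $\lambda>0$, a *$\lambda$-run* is any sequence of calls, each of gain at least $\lambda$, after which every cell has gain at most $\lambda$. Recursing with score threshold $t$ gives a $t^2$-run.

### 2.2. Properties of optimal intervals

Consider one call. By translating and possibly negating the data, assume that $\mu=0$ and $h=m(I)>0$. Write $q=q_0$ and $s(J)=\sum_{i\in J}v_i$. The gain is $g=q(I)=h\,s(I)$, and $q(J)\le g$ for every interval $J\subseteq K$.

**Lemma 1.** *Every nonempty prefix or suffix $P$ of $I$ has $m(P)\ge h/2$, and hence $0<s(P)\le s(I)$. Every nonempty interval $P\subseteq K\setminus I$ adjacent to $I$ has $m(P)<h/2$.*

**Proof.** We use the identity $q(J)=2h\,s(J)-h^2|J|+q_h(J)$. For a prefix or suffix it gives

$$g\ge q(I\setminus P)\ge g-h|P|(2m(P)-h).$$

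For an adjacent interval it gives

$$g\ge q(I\cup P)=g+h|P|(2m(P)-h)+q_h(I\cup P).$$

If $m(P)\ge h/2$, the last two terms are nonnegative and cannot both vanish, a contradiction. ■

**Lemma 2.** *Let $A\subseteq K$ be an interval consisting of a nonempty part $A'$ outside $I$, followed by a nonempty proper prefix $A''$ of $I$. If $q(A)>q(A'')$ and $m(A'')\ge h$, then*

$$q(A)+q(I\setminus A'')\le q(A')+g.$$

**Proof.** Put $x=m(A'')$, $y=m(A')$ and $\rho=|A'|/|A|$. Then

$$q(A)=|A'|y^2+|A''|x^2-\rho|A''|(x-y)^2.$$

The assumption $q(A)>q(A'')$ says that $y^2>(1-\rho)(x-y)^2$. Since $y<h/2$ by Lemma 1,

$$q(A)-q(A')<|A''|\left(x^2-(x-y)^2+y^2\right)=2y\,s(A'')\le h\,s(A'').$$

The suffix $I\setminus A''$ has mean between $h/2$ and $h$, so $q(I\setminus A'')\le h\,s(I\setminus A'')$. Adding the two bounds proves the lemma. ■

## 3. COMPARISON WITH THE OPTIMAL SEGMENTATION

We follow the pieces of a competing segmentation through the recursion. A call may cut two of them, so their number can grow. The induction compensates for this by recording certain sign changes at the ends of a cell, each of which saves two calls.

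### 3.1. Chains and hooks

A *chain* in a cell $(K,\mu)$ is a sequence $\mathcal J=(J_1,\dots,J_p)$ of consecutive nonempty intervals, called *blocks*, that partition an interval $U\subseteq K$. It need not cover $K$. Define

$$X_\nu(\mathcal J)=\sum_{i=1}^p q_\nu(J_i),\qquad D(\mathcal J)=X_{m(U)}(\mathcal J).$$

The usual decomposition of a sum of squares gives, for every level $\nu$,

$$X_\nu(\mathcal J)=D(\mathcal J)+q_\nu(U). \tag{1}$$

In particular $D\le X_\nu$, and $q_\nu$ is subadditive over partitions of an interval.

An *orientation* of the chain is a sign $\tau\in\{+1,-1\}$ with $\tau(m(U)-\mu)\ge0$. Given an orientation, $J_1$ is a *hook* if it starts at the left end of $K$ and $\tau(m(J_1)-\mu)<0$. The same definition applies to $J_p$ at the right end. A chain with $w$ hooks has at least $w+1$ blocks.

Fix a 1-run. For a cell $K$ arising in it, let $V(K)\ge 0$ be the sum of $(\text{gain}-1)$ over the calls made in that cell and its descendants. The following lemma is proved in Appendix A.

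**Lemma 3.** *Let $\mathcal J$ be an oriented chain with $p$ blocks and $w$ hooks in a cell $(K,\mu)$ of a 1-run. Then*

*(a) $X_\mu(\mathcal J)\le V(K)+3p-2-2w$;*

*(b) if $p\ge2$, then $D(\mathcal J)\le V(K)+3p-4$.*

### 3.2. Fixed threshold

**Theorem 1.** *If a $\lambda$-run makes $T$ calls and has fit $f$, then for every $p\ge1$,*

$$\|v-f\|^2+\lambda T\le \mathrm{Opt}_p(v)+\lambda(3p-2).$$

**Proof.** Rescale so that $\lambda=1$, and let $V$ be the value of the initial cell. The gains sum to $V+T$, so $\|v-f\|^2+T=\|v\|^2-V$. The pieces of an optimal step function form a chain $\mathcal J$ of at most $p$ blocks with $\mathrm{Opt}_p(v)=\|v\|^2-X_0(\mathcal J)$. Apply Lemma 3(a). ■

The fit has at most $2T+1$ pieces. Taking $\lambda=2\kappa$ therefore gives a 6-approximation to the minimum of the penalized criterion $\|v-y\|^2+\kappa\cdot\mathrm{pieces}(y)$.

### 3.3. Fixed number of calls

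The gains in a best-first run need not decrease, since a change of baseline can expose a stronger interval. Theorem 1 nevertheless applies to an initial part of the run.

**Theorem 2.** *For every $v$ and every $p\ge1$, the fit after $3p-2$ calls of a best-first run satisfies*

$$\|v-f\|^2\le\mathrm{Opt}_p(v).$$

**Proof.** If the run stops early, then $f=v$. Otherwise let $\lambda>0$ be the least of the $3p-2$ gains, attained at call $T+1$. Just before that call, every cell has gain at most $\lambda$. The first $T$ calls thus form a $\lambda$-run. By Theorem 1 they leave error at most $\mathrm{Opt}_p(v)+\lambda(3p-2-T)$. Each of the remaining $3p-2-T$ calls lowers the error by at least $\lambda$. ■

Since chains need not cover the cell, the same proofs compare $f$ with any function that has $p$ pieces on an interval and vanishes outside it. A linear combination of $k$ interval indicators has this form with $p\le 2k-1$. Hence $6k-5$ best-first calls fit the data at least as well as any $k$ additive aberrations, even if these overlap.

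**Complexity.** An interval maximizing the absolute sum divided by the square root of the length can be found in linear time (Bernholt *et al.*, 2009). The cells created by one call have total length at most $n$. The fit in Theorem 2 therefore takes $O(np)$ arithmetic operations, and it has at most $6p-3$ pieces.

## 4. TIGHTNESS AND EXAMPLES

In Section 4.1 we show that the count in Theorem 2 is exact. In Section 4.2 we show that three related procedures have no such guarantee.

### 4.1. One call fewer

**Theorem 3.** *For every $p\ge1$ and $C>0$ there is a positive nondecreasing vector $v$ for which any $3p-3$ calls of Algorithm 1 leave $\|v-f\|^2>C\cdot\mathrm{Opt}_p(v)$.*

**Proof.** Call a positive nondecreasing vector $u$ *$p$-hard* if its recursion has a unique maximizer at every call and needs exactly $3p-2$ calls to reach $f=u$. Let $\gamma(u)$ be the least gain of these calls. Any $3p-3$ of them leave error at least $\gamma(u)$. It thus suffices to find $p$-hard vectors with $\mathrm{Opt}_p(u)/\gamma(u)$ arbitrarily small. For $p=1$, take $u=(1)$.

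Let $u$ be $p$-hard, scaled to have mean 1. By Lemma 1, a call never separates two equal adjacent entries of a cell. Repeating each entry $t$ times therefore preserves hardness, multiplies $\gamma$ by $t$, and multiplies $\mathrm{Opt}_p$ by at most $t$. So we may assume that $\gamma(u)$ is as large as we like and that $u$ has length $N\ge4$. Put $c=\frac12-\frac1N$ and

$$v=\left(c,\ 1-c,\ 1+\frac{cu_1}{N},\ \dots,\ 1+\frac{cu_N}{N}\right).$$

This vector is positive and nondecreasing, so every maximizer of the first call is a suffix. The suffix of length $N+1$ has mean 1 and squared score $N+1$. The whole vector has squared score $(N+1+c)^2/(N+2)<N+1$. A suffix of length $j\le N$ has squared score at most $(j+c)^2/j<N+1$. The first call therefore takes the last $N+1$ entries. The first entry then needs one call, of gain $c^2$.

Inside the called interval the residual is $(-c,\,cu_1/N,\dots,cu_N/N)$. Every interval sum has absolute value at most $c$, and every entry after the first has absolute value less than $c$. The next call there takes the first entry alone, with gain $c^2$. What remains is $cu/N$.

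Thus $v$ is $(p+1)$-hard. Since $\gamma(u)\le N^2$, we have $\gamma(v)=c^2\gamma(u)/N^2$. Fitting the first two entries of $v$ by $\frac12$ costs $2/N^2$, so

$$\frac{\mathrm{Opt}_{p+1}(v)}{\gamma(v)}\le\frac{2+c^2\,\mathrm{Opt}_p(u)}{c^2\gamma(u)}\le\frac{32}{\gamma(u)}+\frac{\mathrm{Opt}_p(u)}{\gamma(u)}.$$

Both terms can be made arbitrarily small. ■

### 4.2. Other recursions

**No nested calls.** On $v=(2,3,2)$ the first call takes the whole vector. Without recursion inside it, the error stays positive although $\mathrm{Opt}_3=0$.

**Approximate calls.** Suppose a call may take any interval whose score is within a fixed factor $\alpha>1$ of the maximum. On a nonzero constant vector, each call may leave out a fixed fraction of its cell. Reaching $\mathrm{Opt}_1=0$ can then take $\Omega(\log n)$ calls.

**Binary splits.** Best-first binary segmentation fits each piece by its mean and repeatedly makes the single split that lowers the error most. Given a number $T$ of splits, let $v$ consist of $N$ zeros, a 1, another $N$ zeros, and the ramp $H+\epsilon,\dots,H+T\epsilon$. Take $\epsilon$ small, $N>2/\epsilon^2$, and $H$ so large that the first split separates the ramp from the rest. A split of the left part gains at most $1/(N+1)$, whereas every ramp piece with two or more entries offers at least $\epsilon^2/2$. The remaining $T-1$ splits all fall in the ramp. The error stays at least $2/3$, while $\mathrm{Opt}_4\le T^3\epsilon^2$. So no fixed number of splits approximates $\mathrm{Opt}_4$ within a bounded factor.

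## 5. NOISY PROFILES

Let $v=\theta+\xi$, where $\theta\in\mathbb R^n$ is arbitrary and the $\xi_i$ are independent Normal$(0,\sigma^2)$ variables. For $0<\delta<1$, put $z^2=2\sigma^2\ln(n(n+1)/\delta)$. Theorem 1 combines with the standard projection argument for oracle inequalities as follows.

**Theorem 4.** *With probability at least $1-\delta$, the following hold for every $p\ge 1$ and every $\lambda$-run, where $f$ is the fit and $T$ is the number of calls.*

*(a) If $\lambda\ge100z^2$, then $\|\theta-f\|^2+0.1\,\lambda T\le\mathrm{Opt}_p(\theta)+3.1\,\lambda p$.*

*(b) If $\lambda\ge4z^2$ and $\theta$ has at most $p$ pieces, then $T\le6.5\,p$.*

**Proof.** By a union bound, with probability at least $1-\delta$ every interval $J$ satisfies $|\sum_{i\in J}\xi_i|\le z\sqrt{|J|}$. Assume this event, and let $y$ have at most $p$ pieces. The final cells and the pieces of $y$ have a common refinement into $M\le p+2T$ intervals. Let $\Pi$ be the projection that averages over these intervals, and put $\alpha=\|\Pi v-f\|$ and $\beta=\|\Pi v-y\|$.

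We have $\|\Pi\xi\|^2\le z^2M$. Also $\alpha^2\le\lambda M$, because every final cell has gain at most $\lambda$. Pythagoras' theorem and Theorem 1 give

$$\alpha^2-\beta^2=\|v-f\|^2-\|v-y\|^2\le\lambda(3p-T). \tag{2}$$

In case (a),

$$2\langle\xi,f-y\rangle\le\tfrac15\sqrt{\lambda M}\,(\alpha+\beta)\le\tfrac1{10}\left(2\lambda M+\alpha^2+\beta^2\right).$$

Therefore

$$\begin{aligned}
\|\theta-f\|^2-\|\theta-y\|^2&=\alpha^2-\beta^2+2\langle\xi,f-y\rangle\\
&\le0.9(\alpha^2-\beta^2)+0.4\lambda M\le3.1\lambda p-0.1\lambda T.
\end{aligned}$$

In case (b), take $y=\theta$. Then $\beta^2=\|\Pi\xi\|^2\le\lambda(p+2T)/4$, and (2) gives $T\le3p+(p+2T)/4$. ■

Neither part assumes anything about the lengths or amplitudes of the aberrations. The constants in Theorem 4 are not optimized, and its remainder has the factor $\log n$ where aggregation achieves $\log(en/p)$. We leave open whether circular binary segmentation, which changes the baseline in all three new cells, satisfies an analogue of Theorem 2.

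## APPENDIX A. PROOF OF LEMMA 3

We prove both parts together, by induction on the number of calls made in the cell and its descendants. If there are none, every block has $q_\mu\le1$, so $D\le X_\mu\le p$. This gives (b), and it gives (a) because $p\ge w+1$.

Otherwise let $I$ be the interval called in $K=L\cup I\cup R$. Normalize as in Section 2.2, so that $\mu=0$ and $h=m(I)>0$. We call an interval or chain positive or negative according to its sum, and we use left–right symmetry freely. With $V(\emptyset)=0$,

$$V(K)=(g-1)+V(L)+V(I)+V(R),$$

and all four terms are nonnegative.

The induction hypothesis applies to the cells $(L,0)$, $(I,h)$ and $(R,0)$. We record three consequences, writing $|\mathcal W|$ for the number of blocks of a chain. A single block has $D=0$, so every nonempty chain $\mathcal W$ in one of these cells $K'$ satisfies

$$D(\mathcal W)\le V(K')+3|\mathcal W|-3. \tag{3}$$

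By (1), a nonempty chain $\mathcal W$ in $I$ with sum at most 0 satisfies

$$X_0(\mathcal W)\le X_h(\mathcal W)\le V(I)+3|\mathcal W|-2. \tag{4}$$

For a chain $\mathcal L$ in $L$, let $n_L=0$ if it is empty. Otherwise orient it to have as many hooks as possible, and let $n_L$ be one plus their number. Then

$$X_0(\mathcal L)\le V(L)+3|\mathcal L|-2n_L, \tag{5}$$

and likewise for a chain $\mathcal R$ in $R$.

If $I$ misses $U$, then $\mathcal J$ lies in $L$ or $R$ and keeps its hooks, so we are done. Assume from now on that $I$ meets exactly the blocks $J_a,\dots,J_b$.

### A.1. Distributing the blocks

When $a<b$, put $A=J_a$, $A'=A\setminus I$ and $A''=A\cap I$. Define $B$, $B'$ and $B''$ from $J_b$ in the same way. If $A'\ne\emptyset$, then $A''$ is a proper prefix of $I$ and is positive. The left side has one of three types.

- It is *outer* if $A'\ne\emptyset$ and $s(A)\le0$. Then $s(A')<s(A)\le0$, so $q(A)\le q(A')$.
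- It is *inner* if it is not outer and $q(A)\le q(A'')$. This includes the case $A'=\emptyset$.
- It is *split* otherwise. Then $A'$ is positive, since $0<s(A)\le s(A'')$ would make the side inner. Here we use $q(A)\le q(A')+q(A'')$.

The right side is classified symmetrically. We will use the following fact.

**Claim A.** If the left side is not outer and $I$ starts within $U$, then $A$ is positive.

**Proof.** If $A'\ne\emptyset$, this holds by definition. Otherwise $A$ is a prefix of $I$. ■

Replace $A$ by $A'$, by $A''$, or by both, according as the left side is outer, inner, or split. Do the same with $B$. The resulting blocks form chains $\mathcal L$, $\mathcal M$ and $\mathcal R$ in $L$, $I$ and $R$, some possibly empty, and

$$X_0(\mathcal J)\le X_0(\mathcal L)+X_0(\mathcal M)+X_0(\mathcal R).$$

Their total number of blocks is $p$ plus the number of split sides.

### A.2. At most one block inside the call

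Suppose that $a=b$ or $|\mathcal M|\le1$. Then there is an index $i\in[a,b]$ such that every block meeting $I$, other than $J_i$, is the block $A$ or $B$ of an outer side. If both $a$ and $b=a+1$ qualify and $p\ge3$, choose $i$ with $1<i<p$.

In this subsection only, let $\mathcal L$ and $\mathcal R$ consist of the blocks before and after $J_i$, with $I$ removed from them. From $q(J_i)\le g$ and (5),

$$X_0(\mathcal J)\le V(K)+3p-2-2(n_L+n_R).$$

If $p\ge2$, then $n_L+n_R\ge1$. This proves (b). It also proves (a), unless $w=2$ and $i\in\{1,p\}$.

Suppose that $w=2$ and $i=1$, so $p\ge3$. It suffices to show that $J_p$ is a hook of $\mathcal R$. If $b=1$, then $\mathcal R$ covers $U\setminus J_1$, which has orientation $\tau$ because $J_1$ is a hook. Otherwise $b=2$, and by the choice of $i$ the left side is not outer. Claim A shows that the hook $J_1$ is positive, so $\tau=-1$. Now $\mathcal R$ covers $U\setminus(J_1\cup B'')$, which is negative. In both cases $J_p$ remains a hook.

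### A.3. The main estimate

From now on $a<b$ and $r=|\mathcal M|\ge2$. Let $d=1$ if both sides are split, and $d=0$ otherwise. We claim that

$$X_0(\mathcal J)\le X_0(\mathcal L)+X_0(\mathcal R)+g+V(I)+3r-4-2d. \tag{6}$$

By (1), $X_0(\mathcal M)\le g+D(\mathcal M)$, so (b) gives (6) when $d=0$.

If $d=1$, then $\mathcal M$ covers $I$, so $D(\mathcal M)=X_h(\mathcal M)$. If both $A''$ and $B''$ have mean below $h$, they are hooks in the cell $(I,h)$, and (a) gives $D(\mathcal M)\le V(I)+3r-6$. Otherwise, say $m(A'')\ge h$. Write $\mathcal M^-$ for $\mathcal M$ without $A''$. By (1), Lemma 2 and (3),

$$q(A)+X_0(\mathcal M^-)\le q(A')+g+D(\mathcal M^-)\le q(A')+g+V(I)+3r-6.$$

This proves (6).

Call the left side *open* if $\mathcal L$ is empty, and a *wall* if it is neither open nor split. Set

$$e_L=\begin{cases}0&\text{if it is open,}\\-2n_L&\text{if it is a wall,}\\3-2n_L&\text{if it is split.}\end{cases}$$

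Define the same terms on the right. Substituting (5) in (6) gives

$$X_0(\mathcal J)\le V(K)+3p-3+e,\qquad e=e_L+e_R-2d. \tag{7}$$

We always have $e\le1$. Call a side *good* if it is a wall, or if it is split and its chain has a hook. One good side gives $e\le-1$, and two give $e\le-3$.

**Claim B.** If the left side is split and $\mathcal L$ has sum at most 0, then $A'$ is a hook of $\mathcal L$ for the orientation $-1$. In particular, the side is good.

**Proof.** The block $A'$ is positive and ends at the right end of $L$. ■

### A.4. Proof of (a)

By (7) it suffices to have $e\le1-2w$. We may therefore assume $w\ge1$.

**Case 1: $\tau=+1$.** Hooks are negative. We show that a hook makes its side good. Suppose $J_1$ is a hook. If $a=1$, Claim A shows that the left side is outer, hence a wall. If $a>1$, the side is a wall or is split. When it is split, $\mathcal L$ covers $L$, begins with a negative block and ends with a positive one, so one of these is a hook. Thus at least $w$ sides are good, and $e\le1-2w$.

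In the remaining cases $\tau=-1$, so $s(U)\le0$ and hooks are positive. Let $Y$ be the part of $U$ covered by neither $\mathcal L$ nor $\mathcal R$.

**Case 2: $\tau=-1$ and $s(Y)>0$.** One of the two side chains, say $\mathcal L$, is negative. Its side is a wall or is split, and is good by Claim B. This settles $w=1$.

Let $w=2$. Then $a>1$, since otherwise $\mathcal L=(A')$ would be negative, the side would be outer, and $s(J_1)\le0$. So $J_1$ is a hook of $\mathcal L$. If the side is a wall, then $e_L\le-4$ and $e_R\le1$. If it is split, Claim B supplies a second hook, so $e_L=-3$, while $e_R-2d\le0$. Either way $e\le-3$.

**Case 3: $\tau=-1$ and $s(Y)\le0$.** Both sides are inner. Indeed, if the right side were not, $Y$ would be either a suffix of $I$ or a positive block $A$ followed by a suffix of $I$, and hence positive. So $Y=J_a\cup\dots\cup J_b$. We bound $X_0$ directly.

Suppose first that $I\subseteq U$. Then $A$ and $B$ are positive by Claim A, so the chain $(J_{a+1},\dots,J_{b-1})$ is negative and nonempty. Since $Y=A'\cup I\cup B'$, one of $A'$ and $B'$ has sum at most $-s(I)/2$. Say it is $A'$. Then

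$$0<s(A)\le s(A')+s(I)\le-s(A'),$$

so $q(A)\le q(A')$. Apply (5) to $(J_1,\dots,J_{a-1},A')$ and to $\mathcal R$, apply (4) to $(J_{a+1},\dots,J_{b-1})$, and use $q(B)\le g$. This gives

$$X_0(\mathcal J)\le V(K)+1+3(p-1)-4=V(K)+3p-6.$$

Suppose instead that $I$ extends beyond $U$, say on the left. Then $w=1$, the hook is $J_p$, and $I$ ends within $U$. By Claim A, $B$ is positive. Hence $(J_1,\dots,J_{b-1})$ is a negative chain in $I$. Apply (4) to it, apply (5) to $\mathcal R$, and use $q(B)\le g$. This gives $X_0(\mathcal J)\le V(K)+3p-4$, which completes (a).

### A.5. Proof of (b)

If $U\subseteq I$, apply (b) in the cell $(I,h)$, since $D$ does not depend on the baseline. If some side is good, use $D\le X_0$ and (7). We may therefore assume that $U\not\subseteq I$ and that each side is either open, or split without a hook. By Claim B, the chain of a split side is then positive.

**Case 1: $a=1$, $b=p$, and one of $A'$, $B'$ is empty.** Say $A'=\emptyset$. Then $B'\ne\emptyset$, and $B$ is positive by Claim A. The chain $\mathcal W=(J_1,\dots,J_{p-1})$ lies in $I$. Let $W$ be its union. We claim that

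$$D(\mathcal J)\le g+X_h(\mathcal W).$$

If $s(W)\le0$, this follows from $D\le X_0$ and (4). Otherwise take $\nu=\min(m(W),m(B))>0$. One of $q_\nu(W)$ and $q_\nu(B)$ is zero, and the other is at most $g$. By (1), $D(\mathcal J)\le X_\nu(\mathcal J)\le g+D(\mathcal W)$, which proves the claim. Part (a) in $(I,h)$ now gives $D(\mathcal J)\le V(K)+3p-4$.

**Case 2: $a=1$, $b=p$, and $A'$, $B'$ are both nonempty.** Here $\mathcal M$ covers $I$ and has $p$ blocks. By Claim A and symmetry, assume $0<m(A)\le m(B)$. Comparing sums relative to $\nu$ shows that

$$m(B')\le\nu\le m(B)\quad\text{implies}\quad q_\nu(B)\le q_\nu(B''), \tag{8}$$

and the same holds for $A$.

If $m(A)\ge h$, Lemma 1 lets us apply (8) to both blocks with $\nu=h$. Then

$$D(\mathcal J)\le X_h(\mathcal J)\le X_h(\mathcal M)=D(\mathcal M)\le V(I)+3p-4.$$

Otherwise take $\nu=m(A)\in(0,h)$, so that $q_\nu(A)=0$. We have $q_\nu(B)\le q_\nu(B'')+q(B')$. This follows from (8) if $m(B')\le\nu$, and otherwise from subadditivity and $0<\nu<m(B')$. The suffix $I\setminus A''$ has mean at least $h/2>\nu/2$, so $q_\nu(I\setminus A'')\le q(I\setminus A'')\le g$. By (1), (3) and (5),

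$$\begin{aligned}
D(\mathcal J)\le X_\nu(\mathcal J)&\le g+D(\mathcal M^-)+q(B')\\
&\le g+(V(I)+3p-6)+(V(R)+1)\le V(K)+3p-4.
\end{aligned}$$

**Case 3: $a>1$ or $b<p$.** Say $b<p$. Then the right side is split, and $\mathcal R$ has at least two blocks. Its union $Q$ satisfies $0<m(Q)<h/2$.

Let $P=U\cap L$ if the left side is split. If it is open, let $P=A$ when $A'\ne\emptyset$, and $P=\emptyset$ otherwise. In each case $P$ is positive or empty, and $U$ consists of $P$, a suffix of $I$, and $Q$. The suffix has mean at least $h/2$. So the least mean among these parts is positive and belongs to $Q$ or to a nonempty $P$. Since $U$ is longer than that part and has at least its mean, one of the following holds. In each we use $D(\mathcal J)=X_0(\mathcal J)-q(U)$.

- $q(U)\ge q(Q)$. Subtracting $q(Q)$ from (6) replaces $X_0(\mathcal R)$ by $D(\mathcal R)\le V(R)+3|\mathcal R|-4$. As $n_R=1$, this lowers the bound (7) by 2, and $e\le1$.
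- $q(U)\ge q(P)$ and the left side is split. Subtracting $q(P)$ from (6) replaces $X_0(\mathcal L)$ by $D(\mathcal L)$. As $n_L=1$, (3) lowers the bound (7) by 1, and here $e=0$.
- $q(U)\ge q(P)$ and $P=A$. Then $r+|\mathcal R|=p+1$, and by (1), (3) and (5),
$$D(\mathcal J)\le X_0(\mathcal M^-)+X_0(\mathcal R)\le g+(V(I)+3r-6)+(V(R)+3|\mathcal R|-2).$$

Each alternative gives $D(\mathcal J)\le V(K)+3p-4$. This completes the induction. ■
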